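# Which models of sequence evolution have fast phylogeny algorithms?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, under one hardness assumption, which reversible models of sequence evolution allow a phylogeny on $n$ taxa to be reconstructed in almost linear time. The answer depends only on whether sites can evolve at arbitrarily small positive rates. If they can, then for every $\epsilon>0$ any topology can be recovered with high probability in $O(n^{1+\epsilon})$ time. If they cannot, as in the Jukes–Cantor and Cavender–Farris models, then reconstruction is at least as hard as Valiant's light bulb problem, even from polynomially long sequences. For the Cavender–Farris model, arbitrarily weak light bulb correlations can be encoded with edges shorter than the Kesten–Stigum threshold. We also give an algorithm for that entire regime whose exponent, $2\omega/3$, matches the light bulb bound of Karppa, Kaski and Kohonen.

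## 1 Introduction

Brown and Truszkowski [3] showed that a phylogeny on $n$ taxa can be built in $O(n\log n)$ time from quartet queries that err independently. Quartets computed from sequences behave differently: their errors are correlated, and a query on distant taxa is little better than a guess. Brown and Truszkowski asked whether comparably fast algorithms exist for standard models of sequence evolution, and named the Jukes–Cantor and Cavender–Farris models.

We answer this question for every reversible substitution process and every distribution of rates across sites. Let $r_0$ be the infimum of the positive rates. If $r_0=0$, we reconstruct the tree in $O(n^{1+\epsilon})$ time, for any topology and any constant bounds on the edge lengths, however rare the slow sites are. If $r_0>0$, we show that such an algorithm would solve the light bulb problem in almost linear time. That problem asks for one correlated pair hidden among random vectors, and no almost linear algorithm for it has been found since it was posed in 1988. The second case includes both models named in the question, and every model with finitely many rate classes.

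For the Cavender–Farris model we obtain a sharper result. Short sequences suffice for all topologies when the edges are shorter than the Kesten–Stigum threshold. We prove that the worst runtime exponent in this regime is at least the worst exponent of the light bulb problem. We also prove that it is at most $2\omega/3$, where $\omega$ is the exponent of matrix multiplication. This is the best published bound that we know for the light bulb problem itself.

After reviewing related work and giving definitions, we present the algorithm for models with slow sites, and then the lower bound for all other models. Next, we move the lower bound below the Kesten–Stigum threshold. Finally, we give the matching algorithm.

## 2 Related work

Erdős *et al.* [8] reconstruct Cavender–Farris trees in polynomial time from sequences of polynomial length, and Csűrös [5] does so in $O(n^2)$ time given the distance matrix. King *et al.* [12] prove a nearly quadratic lower bound for methods that see short sequences only through pairwise distances. Their bound does not apply to algorithms that read the sequences. We know of no earlier hardness result for such algorithms that separates their runtime from the cost of reading short sequences.

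Mossel [16] found a phase transition at the Kesten–Stigum threshold. Logarithmically many sites suffice for balanced trees with shorter edges, and polynomially many are needed with longer ones. Daskalakis *et al.* [6] and Mihaescu *et al.* [15] treat general topologies. Section 7 uses Mossel's recursive majority estimator, and the idea from [6] of undoing a join once a subtree is seen to attach inside it.

The closest algorithm is a later one of Brown and Truszkowski [4], which applies locality-sensitive hashing [9] to reconstructed ancestral sequences. For discretized edge lengths below the threshold, it uses $O(\log n)$ sites and $O(n^{1+\gamma}\log^2 n)$ time, where $\gamma<1$ grows with the edge lengths. Its exponent is about $1.85$ at mutation probability $0.1$. Section 4 combines their idea with that of Mossel and Roch [17], who estimate the rate of a site from close pairs of taxa. Martyn and Steel [14] observed that arbitrarily slow sites can change sequence length requirements.

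The light bulb problem is due to L. Valiant [21]. For $N$ vectors and correlation $\rho$, hashing gives exponent $2/(1+\rho)$ [7]. G. Valiant [20] obtained an exponent below 2 that is independent of $\rho$. Karppa *et al.* [11] reduced it to $2\omega/3<1.582$, and Alman [1] simplified their algorithm. The recent bound $\omega\le 9/4$ [18, 13] gives $2\omega/3\le 3/2$.

A light bulb instance is a Markov model on a graph with one edge. Our reductions must turn it into a connected tree with bounded edge lengths, without knowing where that edge is. Their local step is a non-interactive simulation in the sense surveyed in [10].

## 3 Definitions

A *phylogeny* $T$ is an unrooted binary tree whose $n$ leaves are the taxa. Its edge lengths lie in $[f,g]$, where $f>0$, and $d$ is its path metric. For a set $A$ of taxa, $T[A]$ is the smallest subtree containing $A$, and $T|A$ is that subtree with its degree-two nodes suppressed. A *clade* is the set of taxa on one side of an edge.

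A *model* consists of an irreducible reversible rate matrix $Q$ on $q\ge2$ states, with stationary distribution $\pi$, and a distribution $\mu$ on $[0,\infty)$ that is not concentrated at 0. Each site independently draws a rate $r$ from $\mu$. Its states $\sigma_v$ then follow the stationary Markov process on $T$ in which an edge of length $x$ has transition matrix $e^{rxQ}$. We define
$$r_0=\inf\{x>0:\mu((0,x])>0\}.$$

By reversibility,
$$e^{xQ}(i,j)=\pi_j\Big(1+\sum_{l=1}^{q-1}e^{-\lambda_lx}\psi_l(i)\psi_l(j)\Big),\tag{1}$$
where $0<\lambda=\lambda_1\le\dots\le\lambda_{q-1}$ and each $\psi_l$ has mean 0 and variance 1 under $\pi$. Setting $x=0$ shows that $\psi_l(i)^2\le1/\pi_{\min}-1$. Two states separated by time $x$ differ with probability $h(x)=\sum_lw_l(1-e^{-\lambda_lx})$, where $w_l=\sum_i\pi_i^2\psi_l(i)^2>0$. We write $h_\infty=\sum_l w_l$.

In the *Cavender–Farris* process, the states are $\pm1$ and $E[\sigma_u\sigma_v\mid r]=e^{-rd(u,v)}$. Its Kesten–Stigum threshold is $g^*=\ln\sqrt2$.

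The parameters $Q,\mu,f,g$ are fixed and known. Arithmetic, sampling from $\mu$, and evaluating or inverting functions determined by the model have unit cost. An algorithm has random access to polynomially many sites, and need not read them all.

**Definition 1.** An instance of the *light bulb problem* with correlation $\rho\in(0,1)$ consists of uniformly random $\pm1$ vectors $x_1,\dots,x_N,y_1,\dots,y_N$. All entries are independent, except that one unknown pair $x_{i^*},y_{j^*}$ has correlation $\rho$ in each coordinate. The task is to find that pair.

The *light bulb hypothesis* states that for some $\rho$ and some $\epsilon>0$, no algorithm with random access to vectors of polynomial length succeeds with probability $1/2$ in $O(N^{1+\epsilon})$ time.

### 3.1 Building a tree from links

Both of our algorithms search for pairs of nearby leaves, which we call *links*. Given enough links, the natural incremental algorithm described in [3] needs only short walks.

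**Lemma 1.** *Let $S$ be a binary tree with $m$ leaves and edge lengths at least $f$. Suppose we have a connected graph of links on its leaves, each of length at most $\Lambda$, and can estimate leaf distances up to $3\Lambda$ with error at most $\delta\le f/4$. Then one traversal of the graph and $O(m\Lambda/f)$ further steps and estimates give the topology of $S$, and its edge lengths within $2\delta$.*

*Proof.* Start with one link, and insert the other leaves so that each new leaf $x$ is linked to an earlier leaf $y$. With each edge of the current tree, store an oriented link whose path covers it. Thus every edge has length at most $\Lambda$, and at each internal node we know a leaf within $\Lambda$ in each of the three directions.

To insert $x$, walk from $y$. At each internal node, compute the quartet on $x$ and those three leaves, by choosing the pairing with the smallest sum of distances. Follow the direction it indicates. When this direction returns along the edge just used, or leads to a leaf, attach $x$ to that edge. The two halves of the edge inherit its link, and the new edge stores $(x,y)$.

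Every node visited, except possibly the last, is on the path from $y$ to $x$. So there are $O(\Lambda/f)$ of them, all within $2\Lambda$ of $x$, and all distances used are at most $3\Lambda$. The correct sum is smaller than the others by at least $2f$, so every quartet is correct.

Finally, for any edge, take the known leaves $a_1,a_2$ beyond the two other edges at one end, and $b_1,b_2$ at the other end. If an end is a leaf, use that leaf twice. The length of the edge is $\frac12(d(a_1,b_1)+d(a_2,b_2)-d(a_1,a_2)-d(b_1,b_2))$. ∎

### 3.2 Blocks and clusters

Our algorithms maintain a partition of the taxa into *blocks*, with $T|A$ known for each block $A$. The partition is *$s$-complete* if every clade with at most $s$ taxa lies within one block. The partition into singletons is 1-complete, and each round will double $s$. After $\lceil\log_2n\rceil$ rounds, the complement of every taxon lies within a block, so only one block remains.

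In each block $A$, choose a taxon $x_A$. The *clusters* of $A$ are $\{x_A\}$ and the clades of $T|A$ that omit $x_A$. The *root* $v(C)$ of a cluster is the last common ancestor of its taxa when $T$ is rooted at $x_A$. Every non-singleton cluster has two *children* and a *sibling*, where the sibling of $A\setminus\{x_A\}$ is $\{x_A\}$. Edges and depths inside a cluster refer to $T|A$. There are between $n$ and $2n$ clusters in all.

A cluster is *genuine* if it is a clade of $T$. The algorithms cannot tell which clusters are genuine, but genuine clusters occur wherever we need them.

**Lemma 2.** *Suppose the partition is $s$-complete and $K$ is a clade with at most $2s$ taxa. Then every node of $T[K]$ is within two edges of $T$ of the root of a genuine cluster.*

*Proof.* The node is the top of a subclade of $K$. If this subclade or its smaller child is a singleton, we are done. Otherwise, the smaller child has at most $s$ taxa, so it lies in a block $A$. One of its own two children omits $x_A$, and is a genuine cluster. ∎

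## 4 An algorithm for models with slow sites

At a slow site, ancestral states are easy to infer and neighbouring nodes rarely differ. We use such sites as hash keys to find links.

Choose $0<r_1<r_2$, neither an atom of $\mu$, with $\mu((r_1,r_2))>0$. We can take $r_2$ arbitrarily close to $r_0$. Let $p=2gr_2\max_i|Q_{ii}|$, and assume that $p\le h_\infty/500$. Choose a constant $D_0$ with $h(r_1D_0)\ge\frac34h_\infty$, and let $\Lambda=D_0+4g\log_2n$. Section 4.1 shows how to estimate distances up to $3\Lambda$ with error $o(1)$. It also shows how to select *slow* sites, whose rates lie in $(r_1,r_2)$ with probability $1-o(1)$.

Call a cluster *short* if every edge inside it has estimated length at most $3g/2$. Genuine clusters are short, and edges inside short clusters have true length at most $2g$. The *representative* of a short cluster $C$ is one of its taxa of least depth. It lies within distance $2g\log_2n$ of $v(C)$.

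At each site we compute an estimate $Y_C$ of $\sigma_{v(C)}$. If $C$ has a taxon at depth at most two, $Y_C$ is the state of its representative. Otherwise, $Y_C$ is the majority of the estimates for three fixed grandchildren of $C$, with ties broken arbitrarily.

**Algorithm 1: one round with slow sites**

1. Create $\lceil n^{448p/h_\infty}\ln^2n\rceil$ tables, each with its own $J=\lceil8\ln n/h_\infty\rceil$ unused slow sites.
2. In each table, put the short clusters into buckets according to their $J$ values of $Y_C$.
3. Link the representative of each cluster to that of the first cluster in its bucket.
4. Take the connected components of these links as the new blocks, and build their trees by Lemma 1.

**Theorem 1.** *There is a constant $C_Q$, depending only on $Q$, with the following property. If $C_Qgr_0<1$, then for every $\epsilon>0$ the topology of $T$ can be found with probability $1-o(1)$ from $O(n^{C_Qgr_0+\epsilon})$ sites in $O(n^{1+C_Qgr_0+\epsilon})$ time. In particular, if $r_0=0$, the runtime is $O(n^{1+\epsilon})$ for all $f$ and $g$.*

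*Proof.* For large $C_Q$ and $r_2$ close to $r_0$, our assumption on $p$ holds. We apply Lemma 5 below to the sites of each table, which are independent of the current blocks.

Two short clusters whose roots are more than $D_0$ apart collide in a given table with probability at most $(1-h_\infty/2)^J\le n^{-4}$. There are $O(n\log^3n)$ tables over all rounds, so with probability $1-o(1)$ no such collision occurs. Then all links have length at most $\Lambda$, and Lemma 1 applies.

Two short clusters whose roots are within five edges of $T$ collide in a given table with probability at least $(1-28p)^J\ge e^{-56pJ}=\Omega(n^{-448p/h_\infty})$. So with probability $1-o(1)$, in every round, each such pair collides in some table.

Suppose the old partition is $s$-complete, and let $K$ be a clade with at most $2s$ taxa. Assign to each node of $T[K]$ a genuine cluster from Lemma 2, giving each leaf its own singleton. The clusters assigned to adjacent nodes collide, so their representatives are in one component. Hence $K$ lies in one new block, and the new partition is $2s$-complete.

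By Lemma 3 below with $D=3\Lambda$, a distance estimate uses $O(n^{O(gr_2)}\log^3n)$ sites. The number of tables obeys the same bound, and the constants in these exponents depend only on $Q$. The total work is $n\log^{O(1)}n$ times this bound. Taking $r_2$ close enough to $r_0$ finishes the proof. ∎

### 4.1 Finding distances and slow sites

Taxa at distance $x$ differ at a site with probability $\phi(x)=E[h(rx)]$. We estimate their distance by applying $\phi^{-1}$ to the observed frequency of differences, returning $\infty$ if it is out of range. All distance estimates $\hat d$ use one reserved set of sites.

**Lemma 3.** *With $\lceil e^{2\lambda r_2D}\ln^3n\rceil$ sites, with probability $1-o(1)$, every pair of taxa with $\min(d,\hat d)\le D$ has $|\hat d-d|=O(1/\log n)$.*

*Proof.* By Hoeffding's inequality, all frequencies are within $2e^{-\lambda r_2D}/\ln n$ of their means with probability $1-o(1)$. On $[0,D+1]$, the slope of $\phi$ is at least $\mu((r_1,r_2))\,r_1w_1\lambda e^{-\lambda r_2(D+1)}$. ∎

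**Lemma 4.** *After $O(n\log n)$ distance estimates, we obtain with probability $1-o(1)$ a test that takes $O(\log n)$ time per site. On a new site, its outcome disagrees with the event $r\in(r_1,r_2)$ with probability $o(1)$.*

*Proof.* At least half the taxa have another taxon within three edges. Indeed, any other taxon hangs between two internal nodes that are adjacent to no leaf. Such taxa therefore correspond to the edges of a forest on those nodes, and there are fewer than $n/2$ of those nodes.

We collect $m=\lceil\ln n\rceil$ disjoint pairs of taxa. In each trial we draw a random taxon and, if it is unused, look for an unused partner at estimated distance at most $3.5g$. Each used taxon is within three edges of $O(1)$ others, so a trial succeeds with probability at least $1/3$. Thus $O(m)$ trials suffice with probability $1-o(1)$.

Let $\hat d_1,\dots,\hat d_m$ be the estimated distances of the pairs, and let $H(r)=\frac1m\sum_ih(r\hat d_i)$. Let $U$ be the fraction of the pairs that differ at a new site. We call the site slow if $H(r_1)<U<H(r_2)$.

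If $r=0$, then $U=0$ and the site is rejected. Fix $r>0$. Then $E[U\mid r]=H(r)+o(1)$. By (1), the indicators for two pairs whose paths are at distance $x$ have covariance at most $e^{-\lambda rx}$. Each pair has only $O(1)$ others within any fixed distance, so $\operatorname{Var}(U\mid r)\to0$.

All $\hat d_i$ lie in $[f,4g]$. So if $r\notin\{r_1,r_2\}$, then $H(r)$ stays bounded away from $H(r_1)$ and $H(r_2)$, and the conditional probability of disagreement tends to zero. These bounds are uniform over trees and choices of pairs. Dominated convergence over $r$ proves the lemma. ∎

Thus a constant fraction of sites are slow. The law of a slow site is within $o(1)$, in total variation, of the law of a site conditioned on $r\in(r_1,r_2)$.

**Lemma 5.** *Let $C$ and $X$ be short clusters, and let $n$ be large. At a slow site, $\Pr[Y_C\ne Y_X]$ is at most $28p$ if their roots are within five edges of $T$. It is at least $h_\infty/2$ if their roots are at distance at least $D_0$.*

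*Proof.* Fix $r\in(r_1,r_2)$. We may generate substitutions only at the points of a Poisson process of rate $r\max_i|Q_{ii}|$. Each edge inside a short cluster then contains a point independently, with probability at most $p$.

Call a cluster *safe* if its at most six edges down to depth two contain no point and, when it takes a majority, at least two of its three inputs are safe. If $C$ is safe, then $Y_C=\sigma_{v(C)}$. The inputs are safe independently, so by induction a cluster is unsafe with probability at most $6p+3(12p)^2\le12p$.

The true states at the two roots differ with probability at most $3p$ in the first case, and at least $\frac34h_\infty$ in the second. Replacing them by the estimates, at a slow site, changes this probability by at most $24p+o(1)$. ∎

## 5 A lower bound for all other models

Now suppose that $r_0>0$. We build one tree from the vectors $x_i$ of a light bulb instance, and another from the vectors $y_j$. The hidden correlation makes their sequences behave as though one extra edge joined the two trees.

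A *gadget* of depth $\ell$ consists of two complete binary trees of depth $\ell$ whose roots are joined by an edge. All its edges have length $g$. The midpoint of the central edge is its *port*. A gadget of depth 0 is a single edge. Let $\nu_r$ be the law of the states at the leaves of a gadget at rate $r$.

**Definition 2.** A *$\rho$-simulator* for a gadget consists, for each $r\ge r_0$, of two randomized maps from $M$ bits to states at the leaves of the gadget. The number $M$ is constant, and the maps may share a random seed. We require the following.

1. For each value of the seed, each map sends uniform bits to the law $\nu_r$.
2. Suppose the two inputs have correlation $\rho$ independently in each coordinate. Then, averaged over the seed, the outputs have the joint law of two gadgets whose ports are joined by an edge of length $g$.

**Theorem 2.** *Let $r_0>0$ and $\rho\in(0,1)$, and let $g$ satisfy*
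$$(q-1)(1/\pi_{\min}-1)\,e^{-\lambda r_0g}\le\rho.$$
*Suppose an algorithm reconstructs every phylogeny with edge lengths in $[g/2,g]$, with probability at least $2/3$, from $k(n)$ sites in time $t(n)$. Then the light bulb problem with correlation $\rho$ and vectors of length $O(k(n))$ can be solved with probability at least $2/3-o(1)$ in time $(t(n)+n)\log^{O(1)}n$, where $n=\Theta(N\log N)$.*

*Proof.* By Lemma 6 in the next subsection, it suffices to give a $\rho$-simulator. We use depth 0 and $M=1$. The seed is a uniform index $l\in\{1,\dots,q-1\}$. Put $t_l^2=(q-1)e^{-\lambda_lrg}/\rho$, so that $|t_l\psi_l|\le1$.

On input bit $z$, either map gives the port state $i$ with probability $\pi_i(1+zt_l\psi_l(i))$, and runs the Markov process outward from the port. A uniform bit gives the port the law $\pi$. Correlated bits give the two ports the law
$$\pi_i\pi_j\big(1+\rho t_l^2\psi_l(i)\psi_l(j)\big).$$
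By (1), its average over $l$ is $\pi_ie^{rgQ}(i,j)$, as required. ∎

For the Cavender–Farris process, the condition is simply $e^{-r_0g}\le\rho$, so the theorem applies to every $g$. Together, Theorems 1 and 2 give our classification.

**Theorem 3.** *Assume the light bulb hypothesis, and fix a model $(Q,\mu)$. The following are equivalent.*

1. *For all $0<f\le g$ and $\epsilon>0$, phylogenies with edge lengths in $[f,g]$ can be reconstructed with probability $1-o(1)$ in $O(n^{1+\epsilon})$ time.*
2. *We have $\mu((0,x])>0$ for every $x>0$.*

*The second statement implies the first without the hypothesis.*

*Proof.* The second statement says that $r_0=0$, and then Theorem 1 gives the first. If $r_0>0$, then for every $\rho$ some $g$ satisfies the condition of Theorem 2. The first statement would then solve the light bulb problem in $O(N^{1+\epsilon})$ time for all $\rho$ and $\epsilon$. ∎

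### 5.1 Hiding an edge between two trees

**Lemma 6.** *If a gadget of some constant depth, with edge length $g$, has a $\rho$-simulator, then the reduction in Theorem 2 holds for this $g$ and $\rho$.*

*Proof.* Let $B$ be a sufficiently large multiple of $\log N$. Take a caterpillar with edge lengths $g$ and $\Theta(NB)$ spine nodes, and mark $N$ interior spine nodes, spaced $B$ edges apart. At each marked node, replace the pendant edge and its taxon by a gadget, identifying one leaf of the gadget with the marked node. The other leaves of the gadget are taxa.

Make a left and a right copy of this tree. Let $T$ be obtained by joining the port of left gadget $i^*$ to the port of right gadget $j^*$ with an edge of length $g$. Then $T$ is a phylogeny with $n=\Theta(N\log N)$ taxa and edge lengths $g/2$ and $g$. Its topology reveals $(i^*,j^*)$ in linear time. We must generate sites from $T$ without knowing this pair.

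For each site, draw $r$ from $\mu$. If $r=0$, give every taxon the same state, drawn from $\pi$. Otherwise $r\ge r_0$. Let $\Pi$ be the matrix whose rows all equal $\pi$. Since $e^{r_0gQ}$ is positive, there is a constant $\delta\in(0,1)$ such that, for every $r\ge r_0$,
$$e^{rgQ}=\delta\Pi+(1-\delta)K_r,$$
where $K_r$ is stochastic and reversible with respect to $\pi$. So we may *cut* each spine edge independently with probability $\delta$, and use $K_r$ on the uncut spine edges. Given the cuts, the components of $T$ are independent and stationary.

The probability that some site has $B$ consecutive uncut spine edges is at most $k(n)\,n(1-\delta)^B=o(1)$. Outside this event, every uncut stretch of spine contains at most one marked node. Given such cuts, the leaf states of the gadgets in $T$ are independent with law $\nu_r$, except that the two special gadgets have the joint law in Definition 2.

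We produce exactly this distribution. Draw one seed for the site. Apply the first map to $M$ new coordinates of each $x_i$, and the second map to the same coordinates of each $y_j$, with independent private randomness. By the first condition of Definition 2, the ordinary gadgets are independent of the seed, of one another and of the special pair. By the second, the special pair has the right law.

Next, fill in each uncut stretch by running $K_r$ outward from its marked node, or from a state drawn from $\pi$ if it has none. Then generate its pendant taxa. By the Markov property, the resulting alignment is within $o(1)$ in total variation of an alignment from $T$.

We generate entries only when the reconstruction algorithm reads them, and store all random choices. An entry requires at most one gadget and one stretch of fewer than $B$ edges; we abort on meeting a longer stretch. So each read costs $\log^{O(1)}n$ time. ∎

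The hard trees in Theorem 2 are just two caterpillars joined by an edge. They are statistically easy, since every edge is close to taxa on both sides. The difficulty lies in finding which taxa those are.

## 6 Shrinking the correlation below the threshold

Theorem 2 encodes a weak correlation with a long edge. For the Cavender–Farris process with $r_0g<g^*$, it reaches only $\rho>1/\sqrt2$, where hashing is already quite fast. Deeper gadgets remove this restriction.

**Theorem 4.** *Consider the Cavender–Farris process with $r_0>0$. For every $\rho\in(0,1)$, there is a $g<g^*/r_0$ for which the reduction in Theorem 2 holds.*

For a pattern $\xi$ of states at the leaves of a gadget, let $m(\xi)$ be the conditional expectation of the state at the port. Near the threshold, $m$ is usually small in a deep gadget. Rare patterns still reveal the port well, however, and they occur at a constant fraction of sites, so we must reproduce them exactly. The next lemma turns weak correlation into strong correlation on a rare event. Let $\kappa=15/16$.

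**Lemma 7.** *For every $\rho\in(0,1)$ there is an $M$ with the following property. For each $\delta\le2^{-M}$, there are two randomized maps from $M$ bits to $\{-1,0,1\}$ that each output $+1$ and $-1$ with probability $\delta/2$ apiece on uniform bits. On $\rho$-correlated inputs, the outputs $s,s'$ have density $1+\kappa ss'$ relative to the product of their marginals.*

*Proof.* We first find $u_1,\dots,u_M\in[-1,1]$ with
$$\prod_i(1+\rho u_i)=1+\kappa,\qquad\prod_i(1-\rho u_i)=1-\kappa.\tag{2}$$
Let $\alpha=\operatorname{artanh}\kappa$, choose $j$ with $\tanh(\alpha/j)\le\rho$, and take $j$ entries equal to $\tanh(\alpha/j)/\rho$. The two products are then $(1\pm\kappa)z$, where $z=\cosh\alpha/\cosh^j(\alpha/j)\ge1$. Appending a pair of entries $u,-u$ multiplies both products by $1-\rho^2u^2$, which can be any number in $[1-\rho^2,1]$. Finitely many such pairs cancel $z$.

For $s,s'\in\{\pm1\}$, the first map outputs $s$ with probability $\frac\delta2\prod_i(1+sx_i)$, and the second outputs $s'$ with probability $\frac\delta2\prod_i(1+s'u_iy_i)$. Otherwise they output 0. These are valid probabilities because $\delta2^M\le1$, and the marginals are correct.

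By (2), nonzero values $s,s'$ occur together with probability
$$(\delta/2)^2\prod_i(1+ss'\rho u_i)=(\delta/2)^2(1+\kappa ss').$$
Subtracting these from the marginals shows that the outcomes involving 0 have their product probabilities. ∎

*Proof of Theorem 4.* Take $M$ from Lemma 7. Call a pattern $\xi$ *large* if $|m(\xi)|>\rho/10$, and *small* otherwise. By Lemma 8 in the next subsection and Markov's inequality, we can choose the depth and $g<g^*/r_0$ so that, for every $r\ge r_0$, we have $\theta=e^{-rg}\le3/4$ and $\delta=\nu_r(\text{large})\le2^{-M}$.

Given port state $s$, the leaves have law $\nu_r(\xi)(1+sm(\xi))$. So two joined gadgets have density
$$1+\theta\,m(\xi)m(\xi')\tag{3}$$
relative to $\nu_r\times\nu_r$. Write $m=m_L+m_S$, where $m_L$ is supported on large patterns and $m_S$ on small ones. Both are odd under reversal of all states, so both have mean zero. The seed chooses one of three procedures.

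The first procedure has probability $\theta/\kappa\le4/5$. Each side applies Lemma 7. On output 0, it draws a pattern from $\nu_r$ conditioned on being small. On output $s=\pm1$, it draws from $\nu_r$ conditioned on being large, reweighted by $1+sm$. Summing over $s,s'$ gives the joint density $1+\kappa m_L(\xi)m_L(\xi')$.

The other two procedures each have probability $w=(1-\theta/\kappa)/2\ge1/10$. They use one bit on each side, and draw from $\nu_r(1+xF)$ and $\nu_r(1+yG)$, which gives the joint density $1+\rho F(\xi)G(\xi')$. In one we take $(F,G)=(\theta m_S/(w\rho),\,m)$, and in the other $(F,G)=(m_L,\,\theta m_S/(w\rho))$. All these functions have mean zero and absolute value at most 1.

Each procedure has marginals $\nu_r$. Their mixture has density
$$1+\theta\big(m_L(\xi)m_L(\xi')+m_S(\xi)m(\xi')+m_L(\xi)m_S(\xi')\big),$$
which equals (3). We have a $\rho$-simulator, and Lemma 6 applies. ∎

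### 6.1 Deep gadgets conceal their ports

It is known that the root state cannot be reconstructed at the threshold itself [2]. We need a version that is uniform over rates.

**Lemma 8.** *For every $\epsilon>0$ there are a depth $\ell$ and a $g<g^*/r_0$, with $e^{-r_0g}\le3/4$, such that $E[m^2]\le\epsilon$ at every rate $r\ge r_0$.*

*Proof.* Consider a node with two branches below it. Let $a$ and $b$ be the conditional expectations of its state given the leaves of each branch. The two sets of leaves have density $1+ab$ relative to the product of their laws, and the conditional expectation given both is $(a+b)/(1+ab)$. Its second moment is therefore the expectation of $(a+b)^2/(1+ab)$ under the product law. Averaging over the sign of $b$ turns this expression into
$$\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2-a^2b^2.$$

Define $V_0(\theta)=1$ and $V_{j+1}(\theta)=1-(1-\theta^2V_j(\theta))^2$. By induction, the second moment at the root of a complete tree of depth $\ell$ is at most $V_\ell(e^{-rg})$. One more application gives $E[m^2]\le2V_\ell(e^{-rg})$ at the port.

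Each $V_\ell$ is continuous and nondecreasing on $[0,1]$. At $\theta=1/\sqrt2$ the recursion is $V_{j+1}=V_j-V_j^2/4$, which tends to zero. Choose $\ell$ with $2V_\ell(1/\sqrt2)<\epsilon$, and then take $r_0g$ just below $g^*$. ∎

## 7 Matching the lower bound

We now consider the Cavender–Farris process with all rates equal to 1 and $g<g^*$. Grouping the four states into two pairs reduces the Jukes–Cantor model to this case. With short sequences we can estimate only bounded distances, so the quartets must come from ancestral estimates. Such an estimate can mislead us when another subtree attaches inside its cluster, and we must detect this.

We add the invariant that the trees $T[A]$ of different blocks are vertex-disjoint. Let $\theta=e^{-g}$, choose $\ell$ with $(\sqrt2\theta)^\ell\ge8$, and set
$$L=2^\ell,\quad\beta=\frac{\theta^{2L}}{8L^{3/2}},\quad a=\frac{\beta^2\theta^2}3,\quad b=\ln\frac1a,$$
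$$\Lambda=7g+2b+1,\quad R=3(\Lambda+1),\quad\rho=\tfrac12a^2e^{-R}.$$

At each site, each cluster $C$ has an estimate $Z_C\in\{\pm1\}$. For a singleton, it is the state of the taxon. Any other cluster has a private fair coin, and is independently *dead* with probability $1/2$. A dead cluster returns its coin. A live cluster with a taxon at depth at most $\ell$ returns the state of a fixed such taxon. Any other live cluster returns the majority of the estimates for its $L$ subclusters at depth $\ell$, using its coin for ties.

Let $c(C,X)=E[Z_CZ_X]$, and let $\hat c$ be its empirical value. For a cluster $C$ with children $C_1,C_2$ and sibling $C'$, define
$$\Delta(C,X)=c(C_1,X)\,c(C_2,C')-c(C_2,X)\,c(C_1,C'),$$
and define $\hat\Delta$ from $\hat c$ in the same way. This quantity serves as a quartet query that asks whether $X$ attaches inside $C$.

**Algorithm 2: one round below the threshold**

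1. Compute every $Z_C$ on $O(\log n)$ unused sites.
2. Call every singleton *strong*. Call any other $C$ strong if its children are strong and both $\hat c(C_1,C_2)$ and $\hat c(C,C')$ are at least $2a$.
3. List all pairs of strong clusters with $\hat c\ge\rho$.
4. *Refute* a strong cluster $C$ if some $X$ in another block is listed with a child of $C$ and has $|\hat\Delta(C,X)|>fa^4e^{-R}$.
5. Let the *pieces* be the maximal strong clusters that contain no refuted cluster, themselves included. Link two pieces if $\hat c\ge e^{-\Lambda}$.
6. Make each connected component a new block. Build a tree on its pieces by Lemma 1, with distances $-\ln\hat c$, and replace each leaf by the rooted tree of its piece.

**Theorem 5.** *For all $0<f\le g<g^*$ and $\epsilon>0$, a Cavender–Farris phylogeny with constant rate 1 can be reconstructed with probability $1-o(1)$ from $O(\log^2n)$ sites in $O(n^{2\omega/3+\epsilon})$ time.*

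*Proof.* Take $\tau$ from Lemma 13 below for our $\rho$ and for $\epsilon/2$. Choose a constant $\delta<\min(a,\rho,\tau/2,fa^4e^{-R}/4)$ so small that $|\hat c-c|\le\delta$ implies $|\ln\hat c-\ln c|\le f/4$ whenever $\max(c,\hat c)\ge e^{-R}$.

The clusters of a round are determined before its sites are read. By Hoeffding's inequality, $O(\log n)$ sites give $|\hat c-c|\le\delta$ for all pairs of clusters with probability $1-O(1/n)$. We assume this event in what follows.

Lemma 12 below shows that a round maintains the invariants and doubles $s$. Lemmas 10 and 13 show that Step 3 takes $O(n^{2\omega/3+\epsilon/2})$ time and lists $O(n)$ pairs. These pairs include all links, so the other steps take $O(n\log n)$ time. There are $\lceil\log_2n\rceil$ rounds. ∎

To state the resulting comparison, consider algorithms for sequences and vectors of polylogarithmic length. Let $\xi_{\rm tree}$ be the supremum, over $0<f\le g<g^*$, of the best runtime exponent for this reconstruction problem. Let $\xi_{\rm bulb}$ be the supremum, over $\rho\in(0,1)$, of the best runtime exponent for the light bulb problem.

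**Corollary 1.** $\xi_{\rm bulb}\le\xi_{\rm tree}\le2\omega/3$.

*Proof.* The first inequality is Theorem 4, and the second is Theorem 5. ∎

### 7.1 The ancestral estimates

Write $\eta(C,u)=E[Z_C\sigma_u]$ and $\eta_C=\eta(C,v(C))$. Reversing all states and coins reverses $Z_C$. Together with the Markov property, this gives
$$\eta(C,u')=e^{-d(u,u')}\eta(C,u)\quad\text{if $u$ separates $u'$ from the taxa of $C$},\tag{4}$$
$$c(C,X)=\eta(C,u)\,\eta(X,u)\quad\text{if $u$ separates the taxa of $C$ from those of $X$}.\tag{5}$$
The following is a version of Mossel's majority lemma [16].

**Lemma 9.** *Every cluster has $\eta_C\ge0$, and every genuine cluster has $\eta_C\ge\beta$.*

*Proof.* We use induction. Both claims hold for singletons and for clusters that copy a taxon, since $\theta^\ell/2\ge\beta$. Otherwise, let $\eta_1,\dots,\eta_L$ be the values for the inputs of the majority.

Regard input $i$ as a leaf attached to the root of its subcluster by an extra edge. Open that edge with probability $\eta_i$, and open each edge of length $x$ in the top $\ell$ levels with probability $e^{-x}$. Giving the open components independent uniform signs produces the right joint law.

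If $K$ inputs are in the component of $v(C)$, the correlation of the majority with $\sigma_{v(C)}$ is $\Pr[-K<W\le K]$, where $W$ is the symmetric sum of the other inputs. This is nonnegative. It is at least $1/(2\sqrt L)$ if $K\ge1$ and the other inputs are all isolated, by the usual bound on central binomial probabilities. Allowing $C$ to be dead halves the correlation.

Now let $C$ be genuine, so all $\eta_i\ge\beta$. Suppose some $\eta_i>1/(2L)$. With probability at least $\theta^{2L}/(2L)$, that extra edge and all edges in the top $\ell$ levels are open. This gives $\eta_C\ge\theta^{2L}/(8L^{3/2})=\beta$.

Otherwise, for each $i$, consider the event that input $i$ is connected to $v(C)$ and all other extra edges are closed. These $L$ events are disjoint, and each has probability at least $\theta^\ell\beta/2$. So $\eta_C\ge\sqrt L\,\theta^\ell\beta/8\ge\beta$. ∎

If $C$ is strong and not a singleton, then $c(C_1,C_2)$ and $c(C,C')$ are at least $a$. With $v=v(C)$, identity (5) gives
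$$\eta(C_1,v),\ \eta(C_2,v),\ \eta(C',v),\ \eta_C\ \ge\ a.\tag{6}$$
By (4), edges inside strong clusters have length at most $b$.

**Lemma 10.** *For every $\tau>0$, each strong cluster $C$ has $|c(C,X)|>\tau/2$ for only $O(1)$ strong clusters $X$.*

*Proof.* Suppose the path from $v(C)$ to $v(X)$ has at least $3j$ edges. Let $u$ and $u'$ be its nodes $j$ edges from $v(C)$ and $v(X)$, respectively.

Locate each cluster and its coin at its root. Each cluster used in computing $Z_C$ consults inputs at most $\ell b/f$ edges of $T$ below it. Anything beyond $u$, on the side of $v(X)$, can therefore affect $Z_C$ only through one fixed chain of at least $jf/(\ell b)$ clusters on the path from $v(C)$ to $u$. If any of them is dead, it has no effect. The same holds for $Z_X$ and $u'$.

Condition on which clusters are dead. Except with probability at most $2\cdot2^{-jf/(\ell b)}$, the two estimates are odd functions of states and coins at opposite ends of the path from $u$ to $u'$. Their correlation then has absolute value at most $e^{-fj}$. So $|c(C,X)|\le\tau/2$ for a large constant $j$. Distinct clusters have distinct roots, and $T$ has degree three, which proves the lemma. ∎

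### 7.2 The new blocks

The pieces partition the taxa, and their trees $T[P]$ are vertex-disjoint. Two pieces $P,S$ *face* each other if the shortest path between $T[P]$ and $T[S]$ ends at $v(P)$ and $v(S)$. In that case (4) and (5) give $c(P,S)=e^{-D(P,S)}$, where
$$D(P,S)=d(v(P),v(S))-\ln\eta_P-\ln\eta_S.$$
The last two terms, $-\ln\eta_P$ and $-\ln\eta_S$, each lie in $[0,b]$. For any two pieces, the same identities give $|c(P,S)|\le e^{-d(T[P],T[S])}$.

**Lemma 11.** *Pieces $P\ne S$ with $d(T[P],T[S])\le R$ face each other.*

*Proof.* Disjoint clusters of one block always face each other, so assume the blocks differ. Let the shortest path have ends $u\in T[P]$ and $u'\in T[S]$, and suppose without loss of generality that $u\ne v(P)$.

Since $u$ has an edge outside $T[P]$, it lies strictly between $v=v(C)$ and $v(C_1)$, for some cluster $C\subseteq P$ and a child $C_1$ of $C$. Put $t=d(u,v)\ge f$.

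If $u'=v(S)$, let $X=S$. Otherwise $u'$ lies inside an edge of $S$, and we let $X$ be the cluster below that edge. In both cases $X$ is strong, and (4) and (6) give $\eta(X,u)\ge ae^{-R}$. Thus
$$c(C_1,X)=e^t\,\eta(C_1,v)\,\eta(X,u)\ge2\rho,$$
and this pair is listed. Also, $c(C_2,X)=e^{-t}\eta(C_2,v)\eta(X,u)$ and $c(C_i,C')=\eta(C_i,v)\eta(C',v)$. Hence
$$\Delta(C,X)=(e^t-e^{-t})\,\eta(C_1,v)\,\eta(C_2,v)\,\eta(C',v)\,\eta(X,u)\ge2fa^4e^{-R}.$$
Since $|\hat\Delta-\Delta|\le4\delta$, the cluster $C$ is refuted. This contradicts $C\subseteq P$. ∎

**Lemma 12.** *The new blocks have vertex-disjoint trees in $T$, and their topologies are computed correctly. If the old partition is $s$-complete, the new one is $2s$-complete.*

*Proof.* Linked pieces have $c\ge e^{-\Lambda-f/4}$. So they are within distance $R$, face each other, and have $D\le\Lambda+f/4$. Conversely, pieces with $D\le\Lambda-f/4$ face each other and are linked. Call the path between the roots of two linked pieces a *link path*.

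A link path cannot meet the tree of a third piece $S$. If it did, both linked pieces would face $S$ by Lemma 11. Their roots would then lie beyond the unique edge at $v(S)$ outside $T[S]$, and so would the whole path between them.

Suppose the link paths of $(P,S)$ and $(P',S')$ meet, and these links belong to different components. They meet at a node interior to both paths, so they share an edge. Name the pieces so that $P$ and $P'$ are on the same side of that edge. Then
$$D(P,P')+D(S,S')\le D(P,S)+D(P',S')-2f\le2\Lambda-3f/2.$$
One of the two pairs on the left is therefore linked, a contradiction. The tree $T[A]$ of a new block is the union of its pieces' trees and its link paths, so these trees are disjoint.

In a component with at least two pieces, the link paths form a tree whose leaves are exactly the roots of the pieces. Suppress its degree-two nodes, and lengthen the pendant edge at each $v(P)$ by $-\ln\eta_P$. The resulting leaf metric is $D$. By Lemma 11, $-\ln\hat c$ estimates $D$ within $f/4$ whenever $D\le R=3(\Lambda+1)$. So Lemma 1 applies, and Step 6 returns $T|A$.

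For the last claim, we show that each child of a genuine cluster lies within a piece. Every cluster inside that child, including the child itself, is genuine and has a genuine sibling. By Lemma 9, the correlations tested in Step 2 are at least $\beta^2\theta^2=3a$, so all these clusters are strong. For a genuine $C$, the node $v(C)$ separates $C$ from every other taxon. Thus (5) gives $\Delta(C,X)=0$ for all $X$ in other blocks, and none of these clusters is refuted.

Let $K$ be a clade with at most $2s$ taxa. By Lemma 2, we can assign to each node of $T[K]$ a piece whose tree is within three edges of it, giving each leaf its own piece. The pieces assigned to adjacent nodes are equal or within distance $7g$. In the latter case they face each other and have $D\le7g+2b=\Lambda-1$, so they are linked. Hence $K$ lies in one new block. ∎

### 7.3 Finding the correlated pairs

Step 3 may have to report linearly many pairs. We use the sampling method of Karppa *et al.* [11] and the random signs of Alman [1], and recover indices bit by bit, as in compressed matrix multiplication [19]. Inner products are divided by the length of the vectors.

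**Lemma 13.** *For all $\rho\in(0,1)$ and $\epsilon>0$, there is a $\tau\in(0,\rho)$ with the following property. Take $N$ vectors with $\pm1$ entries and polylogarithmic length, each having $|\langle x,y\rangle|>\tau$ for $O(1)$ others. Then all pairs with $\langle x,y\rangle\ge\rho$ can be listed with probability $1-O(1/N)$ in $O(N^{2\omega/3+\epsilon})$ time.*

*Proof.* Let $\tau=\rho^{1+3/\epsilon}$ and $m=\lceil N^{1/3}\rceil$. Call a pair *heavy* if $|\langle x,y\rangle|>\tau$, and *wanted* if $\langle x,y\rangle\ge\rho$. Let $j$ be the least integer with $(\tau/\rho)^j\le1/(8\sqrt m)$, so that $\rho^{-2j}=O(m^{\epsilon/3})$.

Sample $J=\Theta(m\rho^{-2j}\log N)$ independent uniform $j$-tuples of coordinates. Replace each $x$ by the vector $x'$ of its products over these tuples. By Hoeffding's inequality, we may assume that every $\langle x',y'\rangle$ is within $\rho^j/(8\sqrt m)$ of $\langle x,y\rangle^j$. Wanted pairs then have $\langle x',y'\rangle\ge\rho^j/2$, and pairs that are not heavy have $|\langle x',y'\rangle|\le\rho^j/(4\sqrt m)$.

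Partition the vectors at random into $\lceil N/m\rceil$ groups of size at most $m$. Given a set $U$ of vectors, draw independent uniform signs $s_x$. For distinct groups $G,H$, define
$$F(G,H)=\sum_{x\in G\cap U}\ \sum_{y\in H}s_xs_y\langle x',y'\rangle^2.$$

If the sum contains no heavy pair, then $E[F^2]\le\rho^{4j}/256$, so $|F|\ge\rho^{2j}/4$ with probability at most $1/16$. Suppose instead that it contains a wanted pair $(x,y)$, and fix all other signs. The average of $s_xs_yF$ over the four remaining choices is $\langle x',y'\rangle^2$, so $|F|\ge\rho^{2j}/4$ with probability at least $1/4$. Thus $O(\log N)$ repetitions distinguish the two cases for all $G,H$, with inverse polynomial error as small as we wish.

To compute all values of $F$, form the $J\times J$ matrices $\sum_{x\in G\cap U}s_xx'x'^{\top}$ and $\sum_{y\in H}s_yy'y'^{\top}$, in $J^{\omega+o(1)}$ time each. Their entrywise dot product, without normalization, is $J^2F(G,H)$. There are at most $J^2$ groups, so one product of $J^2\times J^2$ matrices gives all these values. The total time is $J^{2\omega+o(1)}\le N^{2\omega/3+2\epsilon/3+o(1)}$.

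For each bit position, run this test with $U$ equal to the set of vectors whose index has a 1 in that position. Suppose a wanted pair $x\in G$, $y\in H$ is the only heavy pair between these two groups. Then the outcomes for $(G,H)$ spell the index of $x$, and those for $(H,G)$ spell the index of $y$. We check every decoded pair directly, in total time $N^{4/3}\log^{O(1)}N$.

A fixed wanted pair can be missed only if it falls within one group, or shares its two groups with another heavy pair. There are $O(1)$ heavy pairs that overlap it and $O(N)$ that do not. So this has probability $O(m/N+N(m/N)^2)=O(N^{-1/3})$. Repeating with $O(\log N)$ partitions finds all wanted pairs with the required probability. ∎

## 8 Conclusion

Under the light bulb hypothesis, a reversible model allows almost linear reconstruction for all edge length bounds exactly when it has arbitrarily small positive rates. In particular, the question of Brown and Truszkowski has a negative answer for the two models they named, and a positive answer once arbitrarily slow sites are allowed. Below the Kesten–Stigum threshold, the Cavender–Farris exponent lies between the light bulb exponent and $2\omega/3$.

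Some questions remain. Our lower bounds are reductions, and we have not proved a converse: Algorithm 2 searches among dependent vectors with many correlated pairs, so a faster algorithm for one random planted pair need not speed it up. Theorem 5 also uses a factor of $\log n$ more sites than the slower algorithms of [4, 6, 15], because it reads new sites in every round.

We have not implemented the algorithms, and their constants are large. Algorithm 1 does suggest a simple heuristic worth testing: find candidate neighbours by hashing only the most conserved variable sites, and use all sites to decide the quartets.
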